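\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[A formula for memory capacity]{A formula for the memory capacity of neural networks with threshold and ReLU activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vershynin proved that a layered network with threshold or ReLU activations memorizes $K$ separated points once it has about $K\log^5K$ connections beyond its second hidden layer. We replace this sufficient condition by an explicit formula that gives the memory capacity up to an absolute constant factor. The formula allows any number of hidden layers from two on, arbitrary unequal widths above a polylogarithmic minimum, and any mix of the two activations. For the upper bound we also need runs of consecutive ReLU layers to have length polynomial in the smallest width. In particular, two hidden threshold layers of sizes $m$ and $d$ have capacity of order $md\log d$. For separated data, this solves Baum's problem with the least possible depth and the optimal order $\sqrt{K/\log K}$ of neurons.
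\end{abstract}

\maketitle

\section{Introduction}

How many labelled examples can a given neural architecture store? Vershynin \cite{V} asked for a general formula, and he showed that the number of connections between the deep layers is a lower bound up to logarithmic factors. A connection can be worth much more than one bit, however, and its worth depends on its place in the network. In this paper we determine that dependence.

\subsection{Neural architectures}
We use the model of \cite{V}. An architecture $[n_1,\ldots,n_L,1]$ has an input layer of size $n_1$, hidden layers of sizes $n_2,\ldots,n_L$, and an output node, which we count as layer $L+1$ of size $n_{L+1}=1$. Each layer after the first applies an affine map to the output of the preceding layer, and then applies one of the functions
$$
\phi(t)=\one_{\{t>0\}} \quad\text{(threshold)}, \qquad \phi(t)=t_+ \quad\text{(ReLU)}
$$
to every coordinate. The choice of $\phi$ for each hidden layer is part of the architecture. The output node is a threshold node. The weights and biases are arbitrary real numbers.

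\subsection{Memory capacity}
Call a set $X=\{x_1,\ldots,x_K\}\subset\R^{n_1}$ \emph{$\delta$-separated} if it lies in the Euclidean unit ball and its points are at distance at least $\delta$ from each other. The architecture \emph{memorizes} labels $y_1,\ldots,y_K\in\{0,1\}$ if, for some weights and biases, it outputs $y_k$ on $x_k$ for all $k$. It \emph{shatters} $X$ if it memorizes all $2^K$ labellings. The \emph{memory capacity} at separation $\delta$ is the largest $K$ for which every $\delta$-separated set of $K$ points, in every input dimension, is shattered. Throughout, $K\ge2$, $L\ge3$ and $0<\delta\le1$.

\subsection{The history of the problem}
Baum \cite{Baum} showed that one hidden threshold layer with about $K/n_1$ nodes shatters $K$ points in general position. He asked whether $O(\sqrt K)$ nodes suffice in a deeper network. Vershynin \cite[Theorem~1.1]{V} gave a nearly positive answer for unit vectors. With $n_0$ and $n_\infty$ denoting the smallest and largest hidden widths, his hypotheses are
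\begin{equation}\label{eq:V}
n_3n_4+\cdots+n_{L-1}n_L\ge CK\log^5K,\quad
\delta\ge C\sqrt{\frac{\log\log n_\infty}{\log n_0}},\quad
K,n_\infty\le e^{cn_0^{1/5}}.
\end{equation}
He also asked whether the connections $n_2n_3$ can be counted, and whether the separation and normalization can be relaxed.

Rajput, Sreenivasan, Papailiopoulos and Karbasi \cite{RSPK} removed the normalization and improved the dependence on $\delta$ exponentially. They designed a particular threshold network, of depth $O(\log(\delta^{-1}\log K))$, with
\begin{equation}\label{eq:RSPK}
O\Big(\frac{\log^2K}{\delta}+\sqrt K\log^2K\Big)\text{ nodes},\qquad
O\Big(\frac{(n_1+\log K)\log K}{\delta}+K\log^2K\Big)\text{ weights}.
\end{equation}
Bounds adapted to the geometry of a given data set appear in \cite{DFG}.

A threshold network with $\overline W$ parameters cannot shatter more than $O(\overline W\log\overline W)$ points \cite{BH}. This order is attained on specially chosen sets \cite{Maass}. Similarly, $O(\sqrt{K/\log K})$ threshold gates suffice when $X$ is a full Boolean cube \cite{Lupanov}.

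For ReLU networks, capacity proportional to the number of connections was proved in \cite{YSJ}. Deep ReLU networks can do much better by extracting bits from their weights \cite{BMM,BHLM,PLYS}. Vardi, Yehudai and Shamir \cite{VYS} need only $\sqrt K$ parameters, up to logarithms. In fixed dimension, Yang and Yang \cite{YY} construct networks of adjustable width $n$ and depth $L$ with $n^2L^2\log n\lesssim K\log(2/\delta)$. Kong, Chen, Langer and Schmidt-Hieber \cite{KCLS} found, up to logarithms, the VC dimension of threshold networks augmented by linear neurons.

\subsection{Main result}
Let $n_0:=\min(n_2,\ldots,n_L)$, and count all connections between hidden layers:
$$
W_i:=n_in_{i+1},\qquad W:=W_2+\cdots+W_{L-1}.
$$
Let $\tau(i)\in\{i+1,\ldots,L+1\}$ be the first threshold layer after layer $i$. Define
\begin{equation}\label{eq:M}
N_i:=n_{i+1}n_{i+2}\cdots n_{\tau(i)},\qquad
\MM:=\sum_{i=2}^{L-1}W_i\log\Big(\frac{W}{W_i}\,N_i\Big).
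\end{equation}
Finally, let $r-1$ be the largest number of consecutive ReLU layers, and set
$$
\kappa:=1+\frac{\log r}{\log n_0}.
$$
Thus $\kappa=1$ for threshold networks of any depth, and $\kappa=O(1)$ whenever $r\le n_0^{O(1)}$.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds for every architecture with $n_0\ge C\log^3K$.
\begin{enumerate}
\item[(i)] If $K\le c\MM$ and $\delta n_2\ge C\log^3K$, then the architecture shatters every $\delta$-separated set of $K$ points.
\item[(ii)] If $K\ge C\kappa\MM$, then it shatters no set of $K$ points whose span has dimension at most $20\log K$.
\end{enumerate}
\end{theorem}

There are $1$-separated sets as in (ii). Indeed, by Hoeffding's inequality, $K$ normalized random sign vectors in dimension $\lceil16\log K\rceil$ form one with positive probability. Also, $\kappa\MM$ is at most a fixed power of $W$. So once $n_0$ and $\delta n_2$ exceed a large multiple of $\log^3W$, we have
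$$
\MM\lesssim\text{memory capacity}\lesssim\kappa\MM.
$$

With suitable constants, the hypotheses \eqref{eq:V} imply those of part (i), since they give $\delta n_2\ge n_0^{3/5}\gtrsim\log^3K$ and since $\MM\ge W\log n_0$. The logarithmic loss in \eqref{eq:V} turns into a gain, and the connections $n_2n_3$ are now counted. Here are some values of the formula.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Hidden layers & Order of $\MM$\\ \hline
two, of sizes $m$ and $d$, any activations & $md\log d$\\
all of size $n$, threshold & $Ln^2\log(Ln)$\\
all of size $n$, every $r$-th one threshold & $Ln^2(\log L+r\log n)$\\
all of size $n$, ReLU & $L^2n^2\log n$
\end{tabular}
\end{center}

Capacity proportional to $W$ requires even less width and separation.

\begin{theorem}[Narrow layers]\label{thm:narrow}
Assume that $\min(n_0,\delta n_2)\ge C\log K$ and $W\ge CK_1$. Then, on any $\delta$-separated set of $K$ points, the architecture memorizes every labelling with at most $K_1$ ones.
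\end{theorem}

For Baum's problem we obtain the following.

\begin{corollary}[Baum's problem]\label{cor:baum}
Let $X\subset\R^n$ be a $\delta$-separated set of $K$ points, and let $m=\lceil C\sqrt{K/\log K}\,\rceil$. If $\delta\ge K^{-1/2}\log^{7/2}K$, then the threshold architecture $[n,m,m,1]$ shatters $X$. For arbitrary $\delta$, the set $X$ is shattered by a threshold architecture with four hidden layers and
$$
O\Big(\frac{\log K}{\delta}+\sqrt{\frac K{\log K}}\Big)\text{ hidden nodes},\qquad
O\Big(\frac{(n+\log K)\log K}{\delta}+\frac K{\log K}\Big)\text{ weights}.
$$
\end{corollary}

This improves both bounds in \eqref{eq:RSPK}, and the depth is now constant. For $n=O(\log K)$, the bound of \cite{BH} shows that a threshold network of any depth needs $\Omega(K/\log K)$ weights and hence $\Omega(\sqrt{K/\log K})$ nodes. With a single hidden layer it needs $\Omega(K/\log^2K)$ nodes. So the first statement is optimal in both size and depth.

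\subsection{Can the assumptions be dropped?}
Suppose that layer $2$ is a threshold layer. Collinear points with spacing $\delta$ and alternating labels force $n_2\ge\min(K-1,\lfloor2/\delta\rfloor)$, so the linear dependence on $1/\delta$ is necessary. Some condition on $n_0$ is necessary too. A threshold layer with at most $\frac12\log_2K$ nodes has at most $\sqrt K$ states, so all the layers after it store at most $\sqrt K$ bits together. Finally, part (ii) needs a restriction on the data, because one neuron shatters any linearly independent set.

\section{The method}

We keep the plan of \cite{V}: make the data almost orthogonal, then fit the labels. This section is an informal outline.

\subsection{Enrichment}
In \cite{V}, two layers of sparse random features produce almost orthogonal vectors. We use indicators of thin random slabs, much as in locality-sensitive hashing \cite{DIIM}. A slab of width $w$ that contains one data point contains a given other one with probability $O(w/\delta)$. One layer of $m$ slabs therefore makes the data $O(\sqrt{\log K/(\delta m)})$-orthogonal. This is the one-step enrichment asked for in \cite[Section~2.5]{V}, up to the factor $\sqrt{\log K}$ and a linear map that the next layer absorbs.

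\subsection{Perception}
Consider the threshold architecture $[n,m,d,1]$. Parallel hyperplanes cut the data into about $m$ groups of size $s\approx K/m$. A neuron of the next layer can then have a separate bias for each group. Devices of this kind appear in \cite{Huang,YSJ,RSPK}. They let a pair of neurons correct one label in every group, which gives capacity $md$.

To gain the factor $\log d$, we project the enriched data on a random line. With constant probability, a given group has a short interval dominated by about $\log s$ misclassified points of the same label. Two neurons can correct such an interval in all these groups at once. As errors become rare, the intervals contain fewer of them, but each successful step still lowers the \emph{entropy} of the error set by about $\log s$.

\subsection{Deeper networks}
Running the corrections through all layers accounts for the part $\sum_iW_i\log(W/n_i)$ of $\MM$. The rest comes from ReLU layers. A weight can carry a table of bits, and each layer $j$ that it reaches can read about $\log n_j$ of them. This is bit extraction \cite{BMM,BHLM}. The tables of \cite{VYS,YY} also contain an identifier of every point, which costs a logarithmic factor. Our tables form a cascade of Bloom filters \cite{Bloom,CKRT}, which needs $O(1)$ bits per point.

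\subsection{Counting}
For the upper bound we count sign patterns of polynomials layer by layer, as in \cite{BMM,BHLM}. Used directly, this method charges a parameter for the size of the data set at every layer that it influences. A critical point argument in the spirit of \cite{Warren} lets us make that charge only once.

\subsection{Further questions}
We do not know whether $\log^3K$ can be replaced by $\log K$ in Theorem~\ref{thm:main}, or whether $\kappa$ is needed for superpolynomially long runs of ReLU layers. Pure ReLU networks of bounded width, or with much finer separation, are treated in \cite{PLYS,VYS,YY} and lie outside our hypotheses.

\subsection{The rest of the paper}
Sections~\ref{s:enrichment}, \ref{s:perception} and \ref{s:filtering} construct the enrichment, the corrections and the filters. Section~\ref{s:assembly} combines them and proves the lower bounds on capacity. Section~\ref{s:counting} proves the upper bound.

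Logarithms without a base are natural. The letters $C,c,C_1,c_1,\ldots$ and the symbols $O$, $\lesssim$, $\gtrsim$ refer to positive absolute constants. We write $\Lambda$ for a sufficiently large number, which may depend on the data and on all earlier choices.

\section{Enrichment}\label{s:enrichment}

Fix a $\delta$-separated set $X$ of $K$ points. We regard the labels as a function $y:X\to\{-1,1\}$, with $-1$ in place of $0$. A function on $X$ is \emph{available at layer $i$} if it is an affine function of the outputs of that layer. Our goal is to make available at layer $L$ a nowhere vanishing function with sign $y$.

We do this by \emph{spending} nodes, that is, by assigning weights to nodes that have not been used yet. Weights that we do not specify are zero, so spending a node never disturbs earlier ones. The next lemma lets us treat both activations together.

\begin{lemma}[Step functions]\label{lem:step}
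Let $f$ be available at layer $i<L$, and partition $\R$ into intervals $I_0,\ldots,I_q$. Then $2q$ nodes of layer $i+1$ suffice to make all the functions $\one_{\{f\in I_t\}}$ available there.
\end{lemma}

\begin{proof}
Since $X$ is finite, these functions lie in the span of the constants and $q$ functions of the form $\one_{\{f>b\}}$. Each of the latter is computed by one threshold node. It also equals $\big((f-b)_+-(f-b-\eta)_+\big)/\eta$ on $X$ for small $\eta>0$.
\end{proof}

For $0<\e\le1/2$, call a map $v:X\to\R^m$ an \emph{$\e$-code} if
$$
1\le\|v(x)\|_2\le2,\qquad|\ip{v(x)}{v(x')}|\le\e\qquad\text{for all distinct }x,x'\in X.
$$

\begin{lemma}[Enrichment in one step]\label{lem:slabs}
If $m\ge C_1\delta^{-1}\e^{-2}\log K$, then there is an $\e$-code $v:X\to\R^m$ whose coordinates are multiples of indicators of slabs.
\end{lemma}

\begin{proof}
Let $w:=\e\delta/8$. Consider the slab $S=\{x:|\ip gx-t|\le w\}$, where $g$ is a standard normal vector and $t$ is independent and uniform on $[-2,2]$. Given $g$, a point $x\in X$ lies in $S$ with probability at most $w/2$, with equality if $|\ip gx|\le1$. The latter event has probability at least $2/3$. Two distinct points can both lie in $S$ only if $|\ip g{x-x'}|\le2w$, which has probability at most $2w/\delta$. Hence
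$$
\frac w3\le\PP\{x\in S\}\le\frac w2,\qquad\PP\{x,x'\in S\}\le\frac{w^2}\delta=\frac{\e w}8.
$$
Let $u(x)\in\{0,1\}^m$ list the indicators of $m$ independent copies of $S$. By Chernoff's inequality, each of the bounds
$$
\frac{mw}4\le\|u(x)\|_2^2\le mw,\qquad0\le\ip{u(x)}{u(x')}\le\frac{\e mw}4
$$
fails with probability at most $2e^{-c\e mw}<K^{-2}$. So they all hold for some choice of slabs, and we take $v:=2u/\sqrt{mw}$.
\end{proof}

\begin{theorem}[Enrichment of all layers]\label{thm:enrichment}
Let $0<\e\le1/2$ and $\min(n_0,\delta n_2)\ge C_2\e^{-2}\log K$. Spending at most half of each hidden layer, we can make an $\e$-code $v_i$ available at every layer $i=2,\ldots,L$. An injective function $z_i:X\to\R$ is then available at every layer $i=1,\ldots,L$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:step} and \ref{lem:slabs} produce $v_2$ with $O(\delta^{-1}\e^{-2}\log K)$ nodes. If $v_i$ is an $\e$-code, then $\|v_i(x)-v_i(x')\|_2^2\ge2-2\e\ge1$ for $x\ne x'$, so the set $v_i(X)/2$ is $\frac12$-separated. The same lemmas, applied to this set, produce $v_{i+1}$ with $O(\e^{-2}\log K)$ nodes. For $z_i$, take a generic linear combination of the coordinates of $v_i$, or of $x$ if $i=1$.
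\end{proof}

In the next two sections we assume that $v_i$ and $z_i$ are in place, and we count only additional nodes. A \emph{run} in an ordered set is a set of consecutive elements.

\section{Perception}\label{s:perception}

A \emph{guess} is a function $f:X\to\{-1,1\}$, and its \emph{errors} are the points where $f\ne y$. A guess is \emph{held at layer $i$} if it is the sign of a nowhere vanishing function available there. We show how a guess improves from one layer to the next. The main tool is the following property of random projections.

\begin{lemma}[A crowded interval]\label{lem:interval}
Let $v$ be an $\e$-code and let $\emptyset\ne T\subset G\subset X$ with $|G|\le s$. Let $\ell$ be an integer such that
\begin{equation}\label{eq:ell}
1\le\ell\le\frac1{4\e},\qquad\Big(\frac{216s}{|T|}\Big)^\ell\le s.
\end{equation}
Put $h(x):=\ip g{v(x)}$ for a standard normal vector $g$. Then, with probability at least $1/64$, some interval contains $h(x)$ for at least $\ell$ points of $T$ and for at most $3\ell/2$ points of $G$.
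\end{lemma}

\begin{proof}
\emph{Step 1. The candidates.}
Since $|T|\le s$, condition \eqref{eq:ell} gives $s\ge216^\ell$ and $|T|\ge216s^{1-1/\ell}\ge\ell$. Let $\eta:=\ell/(4s)$. Inside $[0,(8\ell)^{-1/2}]$, choose
$$
N:=\lfloor\sqrt2\,s\,\ell^{-3/2}\rfloor\ge3^{-\ell}s
$$
disjoint half-open intervals of length $\eta$. Consider one of them, $I$. If $h$ maps at most $3\ell/2$ points of $G$ into $I$, let $Y_I$ be the number of $\ell$-element sets $U\subset T$ with $h(U)\subset I$. Otherwise let $Y_I:=0$. It suffices to show that $Y:=\sum_IY_I$ is positive with probability at least $1/64$.

Let $\rho_x:=(\sqrt{2\pi}\,\|v(x)\|_2)^{-1}\in[1/6,1/2]$, and define
$$
\mu:=\eta^\ell\sum_{U\subset T,\ |U|=\ell}\ \prod_{x\in U}\rho_x
\ge\Big(\frac{|T|\eta}{6\ell}\Big)^\ell=\Big(\frac{|T|}{24s}\Big)^\ell.
$$
By \eqref{eq:ell}, we have $N\mu\ge3^\ell$.

\smallskip\noindent\emph{Step 2. The first moment.}
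By Lemma~\ref{lem:density}, for any set $U$ of at most $2\ell$ points, the density of $(h(x))_{x\in U}$ on $[0,(8\ell)^{-1/2}]^U$ lies between $e^{-1/4}\prod_{x\in U}\rho_x$ and $e^{1/8}\prod_{x\in U}\rho_x$.

Fix $U\subset T$ with $|U|=\ell$ and condition on $h(U)\subset I$. Any other point $x$ then lands in $I$ with probability at most $e^{3/8}\rho_x\eta\le\eta$. The expected number of such points of $G$ is at most $s\eta=\ell/4$. By Markov's inequality, there are at most $\ell/2$ of them with probability at least $1/2$. Summing over $U$, we get
$$
\mu/4\le\E Y_I\le2\mu.
$$

\noindent\emph{Step 3. The second moment.}
Sets mapped into different intervals are disjoint, so the density bound for $2\ell$ points gives $\E Y_IY_J\le2\mu^2$ for $I\ne J$. Moreover, $Y_I\le2^{3\ell/2}\le3^\ell$, so $\E Y_I^2\le2\cdot3^\ell\mu$. Thus
$$
\E Y^2\le2\cdot3^\ell N\mu+2N^2\mu^2\le4N^2\mu^2,
$$
and $\PP\{Y>0\}\ge(\E Y)^2/\E Y^2\ge1/64$.
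\end{proof}

We measure $t$ errors among at most $s$ points by the entropy
$$
H_s(t):=t\log(e^2s/t),\qquad H_s(0):=0.
$$
This function is concave on $[0,s]$, and $H_s'(t)=\log(es/t)\ge1$ there.

\begin{lemma}[Entropy decrement]\label{lem:decrement}
Let $\e=1/(16\log K)$, $2\le s\le2K$, and let $h$ be as in Lemma~\ref{lem:interval}. Suppose that a guess has $t\ge1$ errors in a set $G\subset X$ with $|G|\le s$. With probability at least $1/64$, there are an interval $I$ and a sign $\sigma$ such that resetting the guess to $\sigma$ on $\{x\in G:h(x)\in I\}$ leaves $t'<t$ errors in $G$, where
$$
H_s(t)-H_s(t')\ge\frac{\log s}{28}.
$$
\end{lemma}

\begin{proof}
Let $D:=H_s'(t)$ and $\ell:=\lfloor\log s/(7D)\rfloor$. By concavity, $H_s(t)-H_s(t')\ge D(t-t')$. If $\ell=0$, then $D>\frac17\log s$, and it is enough to correct one error. This is possible because $h$ is almost surely injective.

Suppose that $\ell\ge1$. Choose $\sigma$ so that the set $T$ of errors in $G$ with true label $\sigma$ has at least $t/2$ elements. Then $\log(216s/|T|)\le\log(432s/t)\le7D$ and $\ell\le4\log K$, so \eqref{eq:ell} holds. The interval from Lemma~\ref{lem:interval} removes at least $\ell$ errors and creates at most $\ell/2$. Hence $t-t'\ge\ell/2\ge\log s/(28D)$.
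\end{proof}

\begin{theorem}[One layer]\label{thm:onelayer}
Suppose that a guess with $E$ errors is held at layer $i$, where $2\le i\le L-1$. Let $p,q$ be positive integers. Spending at most $4p$ nodes of layer $i$ and $10q$ nodes of layer $i+1$, we can hold at layer $i+1$ a guess with $E'\le E$ errors, and achieve whichever of the following we choose.
\begin{enumerate}
\item[(a)] $E'\le(E-pq)_+$.
\item[(b)] Provided that $\e=1/(16\log K)$ and $q>512\log K$: either $E'=0$, or $p<K$ and
$$
H_K(E)-H_K(E')\ge c\,pq\log(2K/p).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1. Simultaneous corrections.}
Order $X$ by $z_{i-1}$ and cut it into at most $2p$ runs, called \emph{groups}, which we specify later. By Lemma~\ref{lem:step}, $4p$ nodes make every function that is constant on groups available at layer $i$.

A \emph{correction} is given by one vector $g$ and, for each group $G$, a sign $\sigma_G$ and numbers $\alpha_G\le\beta_G$. It resets the guess to $\sigma_G$ at those $x\in G$ for which $\alpha_G<\ip g{v_i(x)}\le\beta_G$. Let $A^+$ and $A^-$ be the sets reset to $1$ and $-1$. Then
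$$
\one_{A^+}=\one_{\{\ip g{v_i}-\alpha>0\}}-\one_{\{\ip g{v_i}-\beta>0\}},
$$
where the functions $\alpha,\beta$ equal $\alpha_G,\beta_G$ on the groups with $\sigma_G=1$ and vanish on the others. A similar formula holds for $A^-$. So eight nodes make both indicators available at layer $i+1$. Two nodes make the initial guess $f$ available there. The result of $q$ successive corrections is the sign of
$$
f+\sum_{u=1}^q2^u\big(\one_{A_u^+}-\one_{A_u^-}\big),
$$
since the last nonzero term outweighs all earlier ones. Thus any $q$ corrections cost at most $8q+2\le10q$ nodes.

\smallskip\noindent\emph{Step 2. One error at a time.}
Choose $p$ groups, possibly empty, with $\lfloor E/p\rfloor$ or $\lceil E/p\rceil$ errors each. If $\ip g{v_i}$ is injective, a correction can remove one error from every group that has any. This proves (a). It also proves (b) when $E\le p$.

\smallskip\noindent\emph{Step 3. Random corrections.}
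Now let $p<E\le K$ and put $s:=2K/p$. Cut $X$ into $p$ runs with at most $s$ points each, and also into $p$ runs with at most $2E/p$ errors each. Let the groups be the common refinement of these partitions.

Make $q$ corrections with independent standard normal vectors $g$. In each group, use the interval and sign from Lemma~\ref{lem:decrement} if they exist, and the empty interval otherwise. The number of errors in a group never increases. Call a correction \emph{good} for $G$ if $G$ has no errors left or if its entropy $H_s$ drops by at least $\frac1{28}\log s$.

Given the past, each correction is good for $G$ with probability at least $1/64$. By comparison with a binomial variable and Chernoff's inequality, at least $q/128$ corrections are good for $G$, except with probability $e^{-q/512}<1/K$. There are at most $K$ nonempty groups, so we can fix an outcome where this holds for all of them.

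\smallskip\noindent\emph{Step 4. From one group to the whole set.}
Suppose that $\lambda:=E'/E>0$. Some group starts with $t>0$ errors and ends with at least $\lambda t$. It has errors throughout, so
$$
H_s(t)-H_s(\lambda t)\gtrsim q\log s.
$$
The left side is nondecreasing in $t\in(0,s]$. Indeed, its derivative is
$$
(1-\lambda)\log(es/t)-\lambda\log(1/\lambda)\ge0,
$$
because $\lambda\log(1/\lambda)\le1-\lambda$. We may therefore replace $t$ by $2E/p$. Since $H_s(2u/p)=(2/p)H_K(u)$ for all $u$, this proves (b).
\end{proof}

\section{Filtering}\label{s:filtering}

We now use the amplitudes that ReLU layers transmit. A real number produced in layer $i+1$ can be read by the hidden layers with indices in
$$
J_i:=\{j:\ i+2\le j\le\min(\tau(i),L)\}.
$$
If $J_i\ne\emptyset$, then layer $i+1$ is a ReLU layer. The next result builds a Bloom filter for a set $T$: a test that accepts all of $T$ and few other points.

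\begin{theorem}[One filter]\label{thm:filter}
Let $\e=1/(16\log K)$. Let $q\ge1$ and $m_2,\ldots,m_L\ge\max(256,\log K)$ be integers, and put $b_j:=\lfloor\log_4m_j\rfloor$ and $B_i:=\sum_{j\in J_i}b_j$. Let $T,U\subset X$ be disjoint sets with
$$
|T|\le\frac q8\sum_{i=2}^{L-1}m_im_{i+1}B_i.
$$
Spending $O(qm_j)$ nodes of each hidden layer $j$, we can make available at layer $L$ a function $f\ge0$ that vanishes on $T$ and on at most $2^{-q}|U|$ points of $U$.
\end{theorem}

\begin{proof}
If $T=\emptyset$, take $f=1$. Otherwise, call $i\in\{2,\ldots,L-1\}$ \emph{active} if $J_i\ne\emptyset$. For active $i$, let $2^{k_i}$ be the largest power of two not exceeding $\min(B_i,8K)$, and let $s_i:=2^{k_i-2}$. Then $2\le k_i\le6\log K$ and $s_i\ge\min(B_i/8,K)$. Since $|T|\le K$, it follows that
\begin{equation}\label{eq:room}
|T|\le\sum_{i\text{ active}}qm_im_{i+1}s_i.
\end{equation}

\noindent\emph{Step 1. Distributing the data.}
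We define disjoint \emph{batches} $X_2,\ldots,X_{L-1}$ so that the indicator of $D_i:=X_2\cup\cdots\cup X_i$ is available at layer $i$. Start with $D_1=\emptyset$. At stage $i$, order $X$ by the injective function $z_{i-1}-\Lambda\one_{D_{i-1}}$, which puts $D_{i-1}$ first. If $i$ is not active, let $X_i:=\emptyset$. If it is active, let $X_i$ be the longest run that starts right after $D_{i-1}$ and has at most $qm_im_{i+1}s_i$ points of $T$.

Cut $X_i$ into at most $qm_i$ runs, called \emph{groups}, each with at most $m_{i+1}s_i$ points of $T$. By Lemma~\ref{lem:step}, $O(qm_i)$ nodes make the indicators of all groups, of $X_i$ and of $D_i$ available at layer $i$. Next, order each group by $z_i$ and cut it into at most $m_{i+1}$ runs, called \emph{cells}, each with at most $s_i$ points of $T$.

The batches cover $X$. Otherwise every active batch would contain its full quota of points of $T$, and the last one would be followed by a further point of $T$. This contradicts \eqref{eq:room}.

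\smallskip\noindent\emph{Step 2. Addresses.}
Let $a_j:=b_2+\cdots+b_{j-1}$. Layer $j$ will be responsible for the addresses $a_j+1,\ldots,a_j+b_j$. Using random hyperplane hashing \cite{Charikar}, give $x\in X_i$ the address
$$
h(x):=a_{i+2}+1+\sum_{t=0}^{k_i-1}2^t\one_{\{\ip{g_{i,t}}{v_i(x)}>0\}},
$$
where the $g_{i,t}$ are independent standard normal vectors. Since $2^{k_i}\le B_i$, the layer responsible for $h(x)$ belongs to $J_i$. The function $h\one_{X_i}$ can be made available at layer $i+1$ with $O(k_i)=O(m_{i+1})$ nodes. To see this, apply Lemma~\ref{lem:step} to $\one_{X_i}$ and to the functions $\ip{g_{i,t}}{v_i}-\Lambda(1-\one_{X_i})$.

Let $\chi(x):=0$ if some point of $T$ in the cell of $x$ has address $h(x)$, and $\chi(x):=1$ otherwise. Clearly $\chi=0$ on $T$. Two centered jointly normal variables with correlation at most $\e$ have the same sign with probability at most $\frac12+\frac1\pi\arcsin\e\le\frac{1+\e}2$. Hence
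\begin{equation}\label{eq:false}
\PP\{\chi(x)=0\}\le s_i2^{-k_i}e^{\e k_i}\le\frac12\qquad\text{for }x\in U\cap X_i.
\end{equation}
The next two steps make $\chi$ available at layer $L$, using $O(m_j)$ nodes of each layer $j$.

\smallskip\noindent\emph{Step 3. Loading the tables.}
On a cell of $X_i$, define $\theta:=\sum_{t=1}^{B_i}d_t2^{-t}\in[0,1)$. Here $d_t=0$ if some point of $T$ in the cell has address $a_{i+2}+t$, and $d_t=1$ otherwise. Thus $\chi(x)$ is the binary digit of $\theta(x)$ in position $h(x)-a_{i+2}$.

On each group, $\theta$ is a step function of $z_i$ with at most $m_{i+1}$ pieces. We can therefore write
$$
\theta\one_{X_i}=\sum_{u=1}^{m_{i+1}}\Delta_u\one_{\{z_i>\beta_u\}}.
$$
Here $\Delta_u$ and $\beta_u$ are constant on each group of $X_i$ and on $X\setminus X_i$, we have $\Delta_u=0$ off $X_i$, and $z_i-\beta_u$ never vanishes. These functions are available at layer $i$, and
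$$
\Delta_u\one_{\{z_i>\beta_u\}}=\big(\Lambda(z_i-\beta_u)+\Delta_u\big)_+-\big(\Lambda(z_i-\beta_u)\big)_+\qquad\text{on }X.
$$
For active $i$, layer $i+1$ is a ReLU layer. So $2m_{i+1}$ nodes make $\theta\one_{X_i}$ available there.

\smallskip\noindent\emph{Step 4. Reading the tables.}
For $t=1,\ldots,b_j$ and $\xi\in[0,1)$, let $\psi_j(a_j+t+\xi):=\lfloor2^t\xi\rfloor\bmod2$, the $t$-th binary digit of $\xi$. Let $\psi_j:=0$ elsewhere. This is a step function with $O(b_j2^{b_j})=O(m_j)$ pieces. Put $h_2=\theta_2=\chi_2=0$, and for $j=3,\ldots,L$ let
$$
\chi_j:=\chi_{j-1}+\psi_j(h_{j-1}+\theta_{j-1}).
$$
If layer $j$ is a threshold layer, let $h_j=\theta_j:=0$. If it is a ReLU layer, let
$$
h_j:=h_{j-1}+h\one_{X_{j-1}},\qquad
\theta_j:=2^{b_j}\theta_{j-1}-\lfloor2^{b_j}\theta_{j-1}\rfloor+\theta\one_{X_{j-1}}.
$$

Follow a point $x\in X_i$. For $j\notin J_i$, we have $h_{j-1}(x)=\theta_{j-1}(x)=0$, and $\psi_j$ contributes nothing. For $j\in J_i$, we have $h_{j-1}(x)=h(x)$, and $\theta_{j-1}(x)$ is $\theta(x)$ with its first $a_j-a_{i+2}$ digits removed. Only the layer responsible for $h(x)$ can contribute, and it reads the digit of $\theta(x)$ in position $h(x)-a_{i+2}$. Thus every $\chi_j$ takes values in $\{0,1\}$, and $\chi_L=\chi$.

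By Lemma~\ref{lem:step}, the functions $\chi_{j-1}$, $\psi_j(h_{j-1}+\theta_{j-1})$ and $\lfloor2^{b_j}\theta_{j-1}\rfloor$ cost $O(m_j)$ nodes of layer $j$. A ReLU layer copies the nonnegative functions $h_{j-1}$ and $\theta_{j-1}$ with one node each. By induction, $h_j$, $\theta_j$ and $\chi_j$ are available at layer $j$ within the stated budget.

\smallskip\noindent\emph{Step 5. Repetition.}
Keep the groups and cells, and carry out Steps 2--4 independently $q$ times. Let $f$ be the sum of the resulting functions $\chi$. It vanishes on $T$. By \eqref{eq:false}, its expected number of zeros in $U$ is at most $2^{-q}|U|$, so some outcome has the required properties.
\end{proof}

\section{Assembly}\label{s:assembly}

We begin with the simplest consequence of the constructions above.

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
Apply Theorem~\ref{thm:enrichment} with $\e=1/2$. The constant guess $-1$ is held at layer $2$ and has at most $K_1$ errors. Let $p_i:=\lfloor n_i/28\rfloor$. For $i=2,\ldots,L-1$, apply Theorem~\ref{thm:onelayer}(a) with $p=p_i$ and $q=p_{i+1}$. This spends at most $14p_i\le n_i/2$ nodes of layer $i$. No errors remain, since $\sum_ip_ip_{i+1}\ge W/56^2\ge K_1$.
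\end{proof}

Like \cite[Theorem~7.2]{V}, the general form of our result takes advantage of unbalanced labels. Define
$$
\MM(K):=\sum_{i=2}^{L-1}W_i\log\Big(\Big(1+\frac K{W_i}\Big)N_i\Big).
$$

\begin{theorem}[General networks]\label{thm:general}
Assume that $\min(n_0,\delta n_2)\ge C\log^3K$. Let $1\le K_1\le K$ satisfy
$$
K_1\log(eK/K_1)\le c\,\MM(K).
$$
Then, on any $\delta$-separated set of $K$ points, the architecture memorizes every labelling with at most $K_1$ ones.
\end{theorem}

\begin{proof}
\emph{Step 1. Two cases.}
The quantity $H:=K_1\log(eK/K_1)$ increases with $K_1$ and is at most $K$. The zero labelling is trivial, so we may assume that there are exactly $K_1$ ones. Apply Theorem~\ref{thm:enrichment} with $\e=1/(16\log K)$. Write $\MM(K)=\MM_1+\MM_2$, where
$$
\MM_1:=\sum_{i=2}^{L-1}W_i\log\frac{W_i+K}{n_i},\qquad
\MM_2:=\sum_{i=2}^{L-1}W_i\sum_{j\in J_i}\log n_j.
$$
Either $H\le2c\MM_1$ or $H\le2c\MM_2$.

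\smallskip\noindent\emph{Step 2. Correcting through all layers.}
Suppose that $H\le2c\MM_1$. Proceed as in the proof of Theorem~\ref{thm:narrow}, but use part (b) of Theorem~\ref{thm:onelayer}. Assume that errors remain at layer $L$. Then $p_i<K$ for $2\le i\le L-1$, and summing the entropy decrements gives
$$
\sum_{i=2}^{L-1}W_i\log(2K/p_i)\lesssim H_K(K_1)\le2H\le2K.
$$
In particular $W\lesssim K$, so $(W_i+K)/n_i\lesssim K/p_i$. Since $2K/p_i\ge2$, the same display now yields $\MM_1\lesssim H$. For small $c$ this is a contradiction. Hence $y$ is held at layer $L$.

\smallskip\noindent\emph{Step 3. A cascade of filters.}
Suppose that $H\le2c\MM_2$. Let $T_{-1}:=\{y=-1\}$, $T_0:=\{y=1\}$ and $R:=\lfloor\log_2K_1\rfloor+1$. Put $q_0:=\lceil\log_2(2K/K_1)\rceil$ and $q_t:=2$ for $t\ge1$. For $t=0,\ldots,R$, we apply Theorem~\ref{thm:filter} with
$$
T=T_t,\qquad U=T_{t-1},\qquad q=q_t,\qquad m_j=\Big\lfloor\frac{c_1n_j}{q_t(t+1)^2}\Big\rfloor.
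$$
We call the resulting function $f_t$ and set $T_{t+1}:=\{x\in T_{t-1}:f_t(x)=0\}$. The sets $T_t$ and $T_{t-1}$ are disjoint because they carry opposite labels.

Let us check the budget and the other hypotheses. Since $\sum_t(t+1)^{-2}<2$, a small absolute constant $c_1$ ensures that all filters together spend at most $n_j/2$ nodes of layer $j$. Since $q_t(t+1)^2\lesssim\log^2K$ and $n_j\ge C\log^3K$, a large $C$ ensures that
$$
m_j\ge n_j^{1/3}\ge\max(256,\log K).
$$
Thus $b_j\gtrsim\log n_j$, and filter $t$ can handle any set $T_t$ with
\begin{equation}\label{eq:cascade}
q_t(t+1)^4|T_t|\le c_2\MM_2.
\end{equation}
By induction, $|T_t|\le2^{-t}K_1$ for $t\ge0$. Indeed, filter $0$ gives $|T_1|\le2^{-q_0}K\le K_1/2$, and filter $t\ge1$ gives $|T_{t+1}|\le|T_{t-1}|/4$. So the left side of \eqref{eq:cascade} is $O(H)$ at every stage, and \eqref{eq:cascade} holds if $c$ is small.

\smallskip\noindent\emph{Step 4. Decoding the cascade.}
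We have $T_{-1}\supset T_1\supset\cdots$ and $T_0\supset T_2\supset\cdots$, with $T_R=T_{R+1}=\emptyset$. So each $x\in X$ lies in $T_{t-1}\setminus T_{t+1}$ for exactly one $t\in\{0,\ldots,R\}$. For this $t$, we have $y(x)=(-1)^{t+1}$ and $f_t(x)>0$. For $0\le u<t$, the point $x$ lies in $T_u$ or in $T_{u+1}$, so $f_u(x)=0$. Therefore
$$
\sum_{t=0}^R(-1)^{t+1}\Lambda^{-t}f_t
$$
vanishes nowhere and has sign $y$. It is available at layer $L$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Use Theorem~\ref{thm:general} with $K_1=K$. We need $K\le c\MM(K)$. If $K\ge W$, this follows from $\MM(K)\ge\MM$. If $K<W$, then $\MM(K)\ge K\log n_0$, and it suffices to enlarge $C$ so that $\log n_0\ge1/c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:baum}]
For $[n,m,m,1]$ we have $\MM=m^2\log m$. If the constant in the definition of $m$ is large, all hypotheses of Theorem~\ref{thm:main}(i) hold, and the first statement follows.

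For the second, apply Lemmas~\ref{lem:step} and \ref{lem:slabs} twice with $\e=1/2$, as in the proof of Theorem~\ref{thm:enrichment}. Two layers of sizes $O(\delta^{-1}\log K)$ and $O(\log K)$ then make a $\frac12$-separated copy of $X$ available. By Theorem~\ref{thm:main}(i), two further layers of size $m$ shatter this copy. Counting nodes and weights gives the stated bounds.
\end{proof}

\section{Counting}\label{s:counting}

We use two standard facts about real polynomials of degree at most $r$ in $P$ variables. First, a list of $m\ge P$ such polynomials takes at most $(8erm/P)^P$ sign vectors in $\{-,0,+\}^m$ \cite{Warren,GJ}. Second, the common zero set of any family of them has at most $(2r)^P$ connected components \cite{Milnor64}.

Cut the network at its threshold layers. Each resulting \emph{block} consists of layers $a,\ldots,b$ with $b-a\le r$. Layer $b$ is a threshold layer, and the layers strictly between $a$ and $b$ are ReLU layers.

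\begin{lemma}[One block]\label{lem:block}
Let $P_j$ be the number of weights and biases between layers $a$ and $j$ of a block, and let $Q:=P_b$. Fix $K$ inputs in $\R^{n_a}$. The number $\Pi$ of arrays in $\{0,1\}^{K\times n_b}$ that the block can output on them satisfies
$$
\log\Pi\le Q\log\Big(1+\frac KQ\Big)+C\sum_{j=a+1}^bP_j\log(2rn_j).
$$
\end{lemma}

\begin{proof}
\emph{Step 1. Perturbation.}
Let $\omega\in\R^Q$ be the parameter vector. Let $\alpha=(k,\nu)$ range over the pairs formed by an input $k$ and a node $\nu$ in layers $a+1,\ldots,b$. Modify the computation by adding a constant $\eta_\alpha$ to each pre-activation, and denote the new pre-activations by $f_\alpha(\omega)$.

Write output arrays as arrays $\sigma$ of signs. By lowering the biases of layer $b$ slightly, we can realize each of the $\Pi$ arrays with no zero pre-activation in that layer. So for all small $\eta$, each of the $\Pi$ closed sets
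$$
\Omega_\sigma:=\{\omega:\ \sigma_\alpha f_\alpha(\omega)\ge0\text{ for all }\alpha\text{ in layer }b\}
$$
is nonempty.

A \emph{freezing} replaces each ReLU, separately for each input, by the identity or by zero. It turns $f_\alpha$ into a polynomial $p_\alpha$ of degree at most $r$ in $\omega$. Fix a freezing and a set $A$ of pairs. The derivative of $(p_\alpha)_{\alpha\in A}$ in $(\eta_\alpha)_{\alpha\in A}$ is triangular with unit diagonal. By the transversality theorem \cite[Chapter~2, \S3]{GP}, for almost every $\eta$, zero is a regular value of the map $\omega\mapsto(p_\alpha(\omega))_{\alpha\in A}$. Fix a small $\eta$ for which this holds for all freezings and all $A$. Then every set
$$
Z=\{\omega:\ p_\alpha(\omega)=0\text{ for all }\alpha\in A\}
$$
is a smooth manifold, and it is empty if $|A|>Q$.

\smallskip\noindent\emph{Step 2. Critical points.}
For almost every $\xi\in\R^Q$, the function $\|\omega-\xi\|_2^2$ has only nondegenerate critical points on each of these finitely many manifolds \cite[Theorem~6.6]{Milnor63}. Fix such a $\xi$. The critical points on $Z$ are isolated and have unique Lagrange multipliers. They therefore give isolated solutions $(\omega,\lambda)$ of the system
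$$
p_\alpha(\omega)=0\quad(\alpha\in A),\qquad\omega-\xi=\sum_{\alpha\in A}\lambda_\alpha\nabla p_\alpha(\omega).
$$
This system has degree at most $r$ and at most $2Q$ unknowns. So each $Z$ has at most $(2r)^{2Q}$ critical points.

\smallskip\noindent\emph{Step 3. Encoding an array.}
Let $\omega_\sigma$ be a point of $\Omega_\sigma$ nearest to $\xi$. Let $A$ be the set of all pairs with $f_\alpha(\omega_\sigma)=0$. Freeze a ReLU to the identity exactly when its pre-activation at $\omega_\sigma$ is positive. Then $\omega_\sigma$ lies on the corresponding manifold $Z$, so $|A|\le Q$.

If $\omega\in Z$ is close to $\omega_\sigma$, induction over the layers shows that $f_\alpha(\omega)$ equals $p_\alpha(\omega)$ and has the same sign in $\{-,0,+\}$ as $f_\alpha(\omega_\sigma)$, for every $\alpha$. Hence $\omega\in\Omega_\sigma$. Thus $\omega_\sigma$ minimizes the distance to $\xi$ locally on $Z$, and it is a critical point.

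Let $S$ be the set of inputs that occur in $A$, so $|S|\le Q$. Record the following:
\begin{enumerate}
\item the set $S$;
\item the signs of $f_{(k,\nu)}(\omega_\sigma)$ for all $k\in S$ and all $\nu$, which determine $A$ and $Z$;
\item the position of $\omega_\sigma$ in the list of critical points on $Z$;
\item the signs $\sigma_\alpha$ for the pairs $\alpha\in A$ in layer $b$.
\end{enumerate}
These data determine $\sigma$, since its other entries are the signs of $f_\alpha(\omega_\sigma)$.

\smallskip\noindent\emph{Step 4. Counting the records.}
Item (1) has at most $\binom{K+Q}Q\le(e(1+K/Q))^Q$ values. Items (3) and (4) together have at most $(2r)^{2Q}2^Q$ values. We count item (2) layer by layer. Given the earlier signs, the pre-activations of layer $j$ on $S$ are at most $Qn_j$ polynomials in $P_j$ variables. They take at most $(8erQn_j/P_j)^{P_j}$ sign vectors. Finally, put $P:=\sum_jP_j\ge Q$. Since this sum has at most $r$ terms, Jensen's inequality gives
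$$
\sum_jP_j\log(Q/P_j)\le\sum_jP_j\log(P/P_j)\le P\log r.
$$
Multiplying the counts and taking logarithms proves the lemma.
\end{proof}

\begin{theorem}[The number of labellings]\label{thm:count}
Assume that $n_0\ge\max(2,\log^2K)$. Consider $K$ points whose span has dimension at most $20\log K$. The number $\Pi$ of their labellings that the architecture memorizes satisfies
\begin{equation}\label{eq:count}
\log\Pi\lesssim\sum_{i=2}^{L-1}W_i\log\Big(1+\frac K{W_i}\Big)+\kappa\sum_{i=2}^{L-1}W_i\log N_i\le\kappa\MM(K).
\end{equation}
\end{theorem}

\begin{proof}
If $K\le W$, the bound follows from $\Pi\le2^K$. So let $K>W$. Restricting the first affine map to the span of the data, we may assume that $n_1\le20\log K$. Let $w_i:=(n_i+1)n_{i+1}$ be the number of parameters between layers $i$ and $i+1$.

Once the output array of a block is fixed, the next block has fixed inputs. Hence the bounds of Lemma~\ref{lem:block} add up. Since $Q\ge w_i$ for each of the terms $w_i$ that make up $Q$, we obtain
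\begin{equation}\label{eq:sum}
\log\Pi\lesssim\sum_{i=1}^Lw_i\Big[\log\Big(1+\frac K{w_i}\Big)+\sum_{j=i+1}^{\tau(i)}\log(2rn_j)\Big].
\end{equation}
For $2\le j\le L$ we have $\log(2rn_j)\le2\kappa\log n_j$, and the term with $j=L+1$ is smaller than any of these terms. So for $i\le L-1$, the inner sum is $O(\kappa\log N_i)$. Since $W_i\le w_i\le2W_i$, the terms of \eqref{eq:sum} with $2\le i\le L-1$ are bounded as claimed.

The term with $i=L$ is $O(n_L\log K+\kappa n_L\log n_0)=O(\kappa W)$. For $i=1$, we have $w_1\lesssim n_2\log K$ and $N_1\le n_2N_2\le KN_2$. This term is therefore at most a constant times
$$
\kappa n_2\log K\,(\log K+\log N_2)\lesssim\kappa W_2\log N_2,
$$
because $n_3\ge\log^2K$. Both terms are absorbed in \eqref{eq:count}.
\end{proof}

The logarithm of the number of labellings with at most $K_1$ ones has order $K_1\log(eK/K_1)$. So Theorem~\ref{thm:count} shows that Theorem~\ref{thm:general} is sharp for every $K_1$, up to a factor $O(\kappa)$.

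\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The assumption implies $K\ge W$, so $1+K/W_i\le(2K/W)(W/W_i)$. If the set were shattered, \eqref{eq:count} would give
$$
K\le C_3\kappa\MM+C_3W\log(2K/W)\le C_3\kappa\MM+K/2+C_4W.
$$
Since $W\lesssim\MM$, this yields $K\lesssim\kappa\MM$, which is a contradiction for large $C$.
\end{proof}

\appendix
\section{The density of a weakly correlated normal vector}

\begin{lemma}[Flatness near the origin]\label{lem:density}
Let $\ell\ge1$ and $k\le2\ell$. Consider a centered normal vector in $\R^k$ whose coordinates have standard deviations $\sigma_t\ge1$ and pairwise covariances at most $1/(4\ell)$ in absolute value. Its density $\varphi$ satisfies
$$
e^{-1/4}\le\varphi(x)\prod_{t=1}^k\big(\sqrt{2\pi}\,\sigma_t\big)\le e^{1/8}
\qquad\text{for all }x\in[0,(8\ell)^{-1/2}]^k.
$$
\end{lemma}

\begin{proof}
The correlation matrix has the form $I+\Delta$, where $\Delta$ has zero trace and Frobenius norm at most $1/2$. Apply the inequalities $u-u^2\le\log(1+u)\le u$, valid for $|u|\le1/2$, to the eigenvalues of $\Delta$. This gives $e^{-1/4}\le\det(I+\Delta)\le1$. With $z_t:=x_t/\sigma_t$, the quantity to be estimated equals
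$$
\det(I+\Delta)^{-1/2}\exp\Big(-\frac12\ip z{(I+\Delta)^{-1}z}\Big).
$$
Since $\|(I+\Delta)^{-1}\|\le2$ and $\|z\|_2^2\le1/4$, the exponent lies in $[-1/4,0]$.
\end{proof}

\end{document}
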